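# Information Theoretic Asymptotics of Latent Gaussian Models at Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the log likelihood of an observation depends, apart from normalization, on the value of an unknown function at a covariate, and that this function has a Gaussian process prior. We assume that the log likelihood and its first three derivatives in that value are locally bounded, uniformly in the observation. We also assume that the model is identifiable with nondegenerate Fisher information, and that the prior has Hölder paths. The Hölder exponent may be arbitrarily small, and the likelihood need not be log concave.

Take a continuously differentiable $d$-dimensional functional whose information bound is locally bounded and nonsingular. Learning its value reduces the Kullback-Leibler distance between the true distribution and the Bayes mixture. We show that, at prior-almost every parameter, the reduction is given to within $o(1)$ by the Clarke-Barron formula, with efficient information in place of Fisher information. At the same parameters, the posterior of the functional is asymptotically normal and efficiently centered. This covers entropies and treatment effects at levels of smoothness where the minimax rate is slower than $n^{-1/2}$. Consequences for coding, testing and portfolio selection are derived.

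## 1. Introduction

The price of not knowing a distribution can be measured by the Kullback-Leibler number between the law of the sample and the Bayes mixture $M_n$. For a smooth family with $d$ parameters, Fisher information $I$ and prior density $w$, Clarke and Barron [12] proved that

$$D(P^n_{\theta_o}\|M_n)=\frac d2\log\frac{n}{2\pi e}+\frac12\log\det I(\theta_o)-\log w(\theta_o)+o(1). \tag{1}$$

They drew consequences for estimation, coding, testing and investment. For infinite dimensional families they record only that the left side is $o(n)$, see Barron [1].

A test or a portfolio usually depends on the unknown distribution through finitely many numbers. In an infinite dimensional family, the counterpart of (1) should therefore give the price of not knowing those numbers when everything else is unknown as well.

We find this price for latent Gaussian models. The parameter is a function $f$ with a Gaussian prior, and it enters the likelihood through its value at a covariate and a normalizing constant. Let $\psi(f)\in R^d$ be the quantity of interest, $w$ its prior density and $\tilde I(f)$ its efficient information. Let $M_{n,t}$ be the mixture with respect to the prior conditioned on $\psi=t$. Theorem 4.1 asserts that, for prior-almost every $f_o$, with $\psi_o=\psi(f_o)$,

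$$D(P^n_{f_o}\|M_n)-D(P^n_{f_o}\|M_{n,\psi_o})=\frac d2\log\frac{n}{2\pi e}+\frac12\log\det \tilde I(f_o)-\log w(\psi_o)+o(1). \tag{2}$$

It also gives the chi-square limit of the log density ratio, and the Bernstein-von Mises theorem for $\psi$ in total variation.

The conditions are a smooth log likelihood with locally bounded derivatives, identifiability with nondegenerate information, continuous differentiability of $\psi$ with a locally bounded and nonsingular information bound, and Hölder continuity of the prior with *some* positive exponent. No rate of convergence for $f$ is assumed, and the existence of an efficient estimator is part of the conclusion.

With a finite dimensional nuisance parameter, (2) is the difference of two instances of (1). Such differences are used to define reference priors, see Clarke and Wasserman [13]. With an infinite dimensional nuisance parameter, the closest results are the semiparametric Bernstein-von Mises theorems of Bickel and Kleijn [3], Castillo [9], Rivoirard and Rousseau [20], Castillo and Rousseau [10], and Rosa [22]. These hold at a prescribed parameter, under conditions which control the bias. For instance, Theorem 4.1 of [10] requires the second order remainder of the functional to be $o(n^{-1/2})$. For the entropy, this amounts to estimating the density faster than $n^{-1/4}$.

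Some smoothness is necessary for any uniform statement. Over a Hölder ball of order $s<k/4$ in $k$ variables, the minimax rate for $\int p^2$ is $n^{-4s/(4s+k)}$, see Bickel and Ritov [4] and Birgé and Massart [5]. A similar threshold holds for treatment effects, see Robins, Tchetgen Tchetgen, Li and van der Vaart [21]. Our theorem shows that these thresholds disappear at almost every draw from a Gaussian prior. We make no claim at a prescribed parameter.

Almost everywhere statements go back to the consistency theorem of Doob [15]. Ritov, Bickel, Gamst and Kleijn [19] strengthened it to root-$n$ consistency, on the assumption that a uniformly root-$n$ consistent estimator exists. That assumption fails on the Hölder balls just mentioned. For the whole function $f$, the Bernstein-von Mises theorem can fail at almost every parameter, see Freedman [17].

Section 2 fixes notation, and section 3 treats the four applications considered in [12]. The conditions and the theorem are stated in section 4. Section 5 gives two approximations, one for the shape of the posterior and one for its center, and section 6 deduces the theorem. The appendices contain the proofs of the approximations and four lemmata.

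In place of Laplace's method we use the variance inequality of Brascamp and Lieb [8], which applies because the posterior is locally log concave with high probability. The main step is an exact decomposition of the error of the posterior mean into a martingale and a remainder. The mean squares of the remainder terms are bounded by a telescoping series, and this yields statements at individual parameters. The underlying use of a posterior covariance bound to limit the decay of a variance is familiar, for Gaussian observations, from stochastic localization, see Eldan [16] and Klartag [18]. Normality is obtained by Stein's integration by parts, which is also the method of [22].

## 2. Notation

Let $Z\subset R^k$ be a compact box with nonempty interior, and let $\mathbf Y$ be a standard Borel space, possibly a single point. Let $\lambda$ be the product of the uniform distribution on $Z$ and a probability on $\mathbf Y$. An observation is $x=(z,y)$. For continuous $f:Z\to R^\nu$, its distribution $P_f$ has $\lambda$-density

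$$p_f(x)=\exp\{a(f(z),x)-\Lambda(f)\},$$

where $a(u,x)$ is a known measurable function and $\Lambda(f)$ is the normalizing constant. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the norm of $L^2(\lambda)$. We write $Pg=\int g\,dP$, and $\mathbb P_n$ for the empirical distribution of the independent sample $X^n=(X_1,\ldots,X_n)$.

The prior $W$ is a centered Gaussian measure on $C(Z,R^\nu)$. Its support $\Theta$, a closed subspace, is the parameter space. We use the standard expansion $f=\sum_j\xi_j(f)h_j$, which converges uniformly for $W$-almost every $f$, see Bogachev [7]. The $\xi_j$ are continuous linear functionals, independent and standard normal under $W$, and $\xi_i(h_j)=\delta_{ij}$. The linear span $\mathcal H$ of the $h_j$ is dense in $\Theta$. For $h\in\mathcal H$ put

$$\langle h,f\rangle_W=\sum_j\xi_j(h)\xi_j(f),\qquad \|h\|_n^2=n\|h\|_2^2+\langle h,h\rangle_W .$$

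The score in the direction $h$ and the Fisher information are

$$\dot\ell_fh=\nabla_ua(f(z),x)\cdot h(z)-P_f[\nabla_ua\cdot h],\qquad I_f(h,h')=P_f[\dot\ell_fh\;\dot\ell_fh'].$$

The efficient influence function of a real functional $\phi$ is the element $\tilde\phi_f$ of the closure of $\{\dot\ell_fh:h\in\Theta\}$ in $L^2(P_f)$ for which $D\phi(f)h=P_f[\tilde\phi_f\,\dot\ell_fh]$. Its variance is the information bound

$$v_\phi(f)=P_f\tilde\phi_f^2=\sup_{h\in\mathcal H}\frac{(D\phi(f)h)^2}{I_f(h,h)} .$$

For $\psi:\Theta\to R^d$ we define $\tilde\psi_f$ by coordinates, and put $V(f)=P_f\tilde\psi_f\tilde\psi_f^T$ and $\tilde I(f)=V(f)^{-1}$. The density of the normal law $\mathcal N(0,V)$ is $\varphi_V$.

Let $w$ be the density of the absolutely continuous part of the prior law of $\psi$, and let $W(\cdot|t)$ be a regular conditional distribution of $f$ given $\psi=t$. The mixtures $M_n$ and $M_{n,t}$ have densities

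$$m_n(x^n)=\int\prod_ip_f(x_i)\,W(df),\qquad m_n(x^n|t)=\int\prod_ip_f(x_i)\,W(df|t).$$

The posterior is $\Pi_n$ and the true parameter is $f_o$. Expectation with $f_o$ fixed is $E_o$. The symbols $\Pr$ and $E$, and the words "almost surely", refer to the joint law in which $f_o$ is drawn from $W$. We set $\psi_o=\psi(f_o)$ and $\Delta_n=\sqrt n\,\mathbb P_n\tilde\psi_{f_o}$. Constants $c,C>0$ may change from line to line, and never depend on $n$ or on the data.

## 3. Applications

### A. Implications for the Estimation of Functionals

**Proposition 3.A:** *Under the conditions of Theorem 4.1, for almost every $f_o\in G$, the vector $T_n$ of posterior medians of the coordinates of $\psi$ satisfies $\sqrt n(T_n-\psi_o)-\Delta_n\to0$ in probability. An equal tailed posterior interval of level $1-\alpha$ for any coordinate has limiting coverage $1-\alpha$ under $P_{f_o}$.*

**Proof:** By part (ii) of the theorem, the posterior law of $\sqrt n(\psi-\psi_o)-\Delta_n$ converges to $\mathcal N(0,V(f_o))$. The quantiles of its coordinates therefore converge as well. The central limit theorem for $\Delta_n$ gives the coverage. □

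For example, let the log density on $[0,1]$ be a fractional Brownian motion of index $0.01$, normalized. At almost every such density the posterior median of $\int p^2$ is root-$n$ consistent and efficient. The minimax rate over a Hölder ball of that order is slower than $n^{-0.04}$.

### B. Applications to Source Coding with Side Information

The redundancy of the Shannon code built on a distribution $Q$, maximized over finite quantizations, exceeds $D(P^n_{f_o}\|Q)$ by at most one bit, see [12], Proposition 3.B.

**Proposition 3.B:** *Under the conditions of Theorem 4.1, for almost every $f_o\in G$, revealing $\psi_o$ to the encoder and decoder lowers the redundancy of the Bayes code by the right side of (2), to within one bit. If assumptions 1 through 3 hold and $\Theta$ is infinite dimensional, then $D(P^n_{f_o}\|M_n)/\log n\to\infty$ for almost every $f_o$.*

**Proof:** The informed code is built on $M_{n,\psi_o}$, which gives the first statement. For the second, apply (2) to $\psi(f)=(\int f\cdot h_j\,d\lambda)_{j\le d}$. Since $D(P^n_{f_o}\|M_{n,\psi_o})\geq 0$, the lower limit of the ratio is at least $d/2$, for every $d$. □

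So both terms on the left of (2) outgrow every multiple of $\log n$, while their difference is determined up to $o(1)$.

### C. An Application to Testing with a Nuisance Function

Consider testing $\psi=t$ against $\psi\ne t$. Let $\beta_n$ be the least probability of type 2 error, averaged over $W$, among tests whose type 1 error, averaged over $W(\cdot|t)$, is at most $\alpha\in(0,1)$. For a simple null hypothesis in a finite dimensional family, Proposition 3.C of [12] locates $\beta_n$ to within a constant factor.

**Proposition 3.C:** *Suppose the conditions of Theorem 4.1 hold with $W(G)=1$. For prior-almost every $t$,*

$$\lim_{n\to\infty} n^{d/2}\beta_n=w(t)\int \mathrm{vol}\{\zeta:\varphi_{V(f)}(\zeta)>c_\alpha\}\,W(df|t).$$

*Here $c_\alpha$ is the $\alpha$ quantile of $R=\varphi_{V(f)}(\zeta)$, where $f\sim W(\cdot|t)$ and $\zeta\sim\mathcal N(0,V(f))$ given $f$.*

**Proof:** For almost every $t$ the theorem applies to $W(\cdot|t)$-almost every $f_o$. Hence, under $M_{n,t}$,

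$$R_n=w(t)\,n^{-d/2}\,m_n(X^n|t)/m_n(X^n)$$

converges in distribution to $R$. The distribution function of $R$ is continuous, and is strictly increasing wherever it lies in $(0,1)$. The Neyman-Pearson test accepts for large $R_n$, so its threshold tends to $c_\alpha>0$. Its type 2 error is $w(t)n^{-d/2}$ times the $M_{n,t}$-expectation of $1/R_n$ on the event of acceptance. That expectation tends to the expectation of $1_{\{R>c_\alpha\}}/R$, which is the stated integral. □

### D. Application to Portfolio Selection

Let the observations be return vectors of $k\geq2$ stocks, lying in a box $Z\subset(0,\infty)^k$. Take $p_f\propto e^f$, where the prior satisfies assumption 2 and $\Theta$ consists of all continuous functions with integral zero. Let $S_n^*$ be the wealth of the log optimal portfolio for $P_{f_o}$. Let $S_n$ be the wealth of the Bayes strategy, which after $i$ periods holds the log optimal portfolio for the predictive distribution $Q_i=\int P_f\,\Pi_i(df)$.

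The bound used in [12], from Barron and Cover [2], is $E_o\log(S_n^*/S_n)\le D(P^n_{f_o}\|M_n)$. By Proposition 3.B it grows faster than $\log n$. The actual loss is logarithmic, with the coefficient known for the universal portfolio of Cover [14].

**Proposition 3.D:** *In this market, for almost every $f_o$ whose log optimal portfolio holds every stock,*

$$E_o\log\frac{S_n^*}{S_n}=\frac{k-1}2\log n+o(\log n).$$

**Proof:** We use results from sections 5 and 6 and appendix C. Write a portfolio as $b=(\theta,1-\sum\theta_i)$, and put $\bar z=(z_i-z_k)_{i<k}$. The function $\log b^Tz$ has gradient $g_\theta=\bar z/b^Tz$ and Hessian $-g_\theta g_\theta^T$. Let $\psi(f)$ be the unique optimal $\theta$ for $P_f$, and let $G$ be the open set where it is interior to the simplex.

On $G$ we have $P_fg_{\psi(f)}=0$. By the implicit function theorem, assumption 4 holds, and $\tilde\psi_{f_o}=J^{-1}g_o$, where $g_o=g_{\psi_o}$ and $J=P_{f_o}g_og_o^T$. Let $f_o$ lie in a ball $U$ as in section 5.

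For $f\in U$, Taylor's theorem gives $P_fg_o=J_f(\psi(f)-\psi_o)$, with $J_f$ bounded, continuous, and equal to $J$ at $f_o$. Proposition 5.2, the Cauchy-Schwarz inequality and (4) then show that

$$\sqrt n\,E_n[P_fg_o]-\sqrt n\,\mathbb P_ng_o\to0$$

in mean square.

Next we replace $E_n$ by the full posterior. For $|g|\le1$ put $T=\sqrt n(P_fg-Q_ng)$. The last clause of lemma C.3, applied to $T^j$, gives

$$\int T^{2j}d\Pi_n\le\Big(\int T^jd\Pi_n\Big)^2+j^2\int T^{2j-2}d\Pi_n .$$

By induction, every posterior moment of $T$ is bounded by an absolute constant. Since $T$ has posterior mean zero,

$$|E_nT|\le C\min\{\Pi_n(U)^{-1/4},\ \Pi_n(U^c)^{1/2}/\Pi_n(U)\}.$$

This tends to zero in mean square, by lemma C.1. Hence $\sqrt n(Q_n-\mathbb P_n)g_o\to0$ in mean square.

For fixed bounded $g$, the eighth moment bound gives $\sum_nn\,E|Q_ng-P_{f_o}g|^8<\infty$. Apply this to the entries of $\bar z\bar z^T$. For almost every $f_o$, outside an event of probability $o(1/n)$, the function $Q_n\log b^Tz$ is strongly concave on the simplex, with a modulus independent of $n$. Its maximizer $\hat\theta_n$ then satisfies $|\hat\theta_n-\psi_o|\le C|Q_ng_o|$. So $n|\hat\theta_n-\psi_o|^2$ is uniformly integrable, and the first order condition gives

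$$\hat\theta_n-\psi_o=(J+o_P(1))^{-1}Q_ng_o .$$

The conditional expected loss $L_n$ in period $n+1$ is at most $C|\hat\theta_n-\psi_o|^2$, and equals $\frac12(\hat\theta_n-\psi_o)^T(J+o_P(1))(\hat\theta_n-\psi_o)$. Thus $2nL_n$ is uniformly integrable and converges in law to $\chi^2_{k-1}$. Summing $E_oL_n\sim(k-1)/2n$ completes the proof. □

## 4. Conditions and the Main Result

**Assumption 1:** The function $a(u,x)$ is three times continuously differentiable in $u$. For each $r$, it and its $u$-derivatives of order at most three are bounded on $\{(u,x):|u|\le r\}$.

No concavity is required. The boundedness in $x$ is a real restriction: it excludes regression with normal or Poisson responses.

**Assumption 2:** For some $\gamma>0$, we have $\int|f(z)-f(z')|^2\,W(df)\le C|z-z'|^{2\gamma}$ for all $z,z'\in Z$.

This is used only in lemma C.2. It may be omitted when $a$ is linear in $u$, since that lemma is then trivial.

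**Assumption 3:** The map $f\mapsto P_f$ is one to one on $\Theta$. For each $f\in\Theta$ there is $c_f>0$ such that $I_f(h,h)\ge c_f\|h\|_2^2$ for all $h\in\Theta$.

By assumption 1, $|I_f(h,h)-I_{f'}(h,h)|\le C\|f-f'\|\,\|h\|_2^2$ on bounded sets. So $c_f$ may be taken constant on a neighbourhood of $f$.

**Assumption 4:** The map $\psi:\Theta\to R^d$ is Borel, and is continuously Fréchet differentiable on an open set $G$. At each $f\in G$ the derivative maps $\Theta$ onto $R^d$, and $|D\psi(f)h|\le C\|h\|_2$, with $C$ locally bounded in $f$.

The last sentence says that $V(f)$ is nonsingular and locally bounded on $G$.

**Theorem 4.1:** *Suppose assumptions 1 through 4 hold. For $W$-almost every $f_o\in G$ we have $w(\psi_o)>0$, and the following statements are true.*

*(i) The log density ratio satisfies*

$$\log\frac{m_n(X^n|\psi_o)}{m_n(X^n)}=\frac d2\log\frac n{2\pi}+\frac12\log\det\tilde I(f_o)-\log w(\psi_o)-\frac12\Delta_n^T\tilde I(f_o)\Delta_n+\mathcal R_n, \tag{3}$$

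*where $E_o|\mathcal R_n|\to0$. In particular (2) holds, and the left side of (3), less its expectation, converges in distribution to $(d-\chi_d^2)/2$.*

*(ii) The total variation distance between the posterior law of $\sqrt n(\psi-\psi_o)$ and $\mathcal N(\Delta_n,\tilde I(f_o)^{-1})$ tends to zero in $P_{f_o}$-probability.*

**Proof:** See section 6.

**Example 1:** Let $a(u,x)=u$, and let $f$ be a Gaussian process satisfying assumption 2, with its average over $Z$ subtracted. Then $I_f(h,h)=\mathrm{Var}_{P_f}h\ge e^{-2\|f\|}\|h\|_2^2$. The functional $\int\Gamma(p_f)d\lambda$ has derivative $\mathrm{Cov}_{P_f}(\Gamma'(p_f),h)$. If $\Gamma'$ is continuous and strictly monotone on $(0,\infty)$, taking $h=f$ shows that assumption 4 holds with $G=\Theta\setminus\{0\}$. This includes the entropy and $\int p_f^2$.

**Example 2:** Assumptions 1 and 3 hold for regression with Student errors. They also hold for binary regression with any link $F$ of class $C^3$ such that $0<F<1$ and $F'>0$. In both cases $I_f(h,h)$ is the integral of $h^2$ against a weight bounded away from zero.

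**Example 3:** Let $y$ consist of a binary treatment and a binary outcome. Let $f_1$, with integral zero, be the unnormalized log density of $z$. Let $F(f_2)$ be the probability of treatment, and let $F(f_3)$ and $F(f_4)$ be the probabilities of success without and with treatment. The information is a sum of terms as in examples 1 and 2. The average treatment effect $\int(F(f_4)-F(f_3))e^{f_1}/\int e^{f_1}$ satisfies assumption 4 on the open set where its derivative is not zero.

## 5. Two Approximations

Fix $f_c\in G$. Let $U\subset G$ be an open ball of $\Theta$ about $f_c$, so small that:

- the bound in assumption 4 holds on $U$ with one constant;
- $I_f(h,h)\ge c_0\|h\|_2^2$ on $U$, where $c_0=\min(1,c_{f_c}/2)$;
- lemmata C.2 and C.4 apply.

We write $E_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ for moments under $\Pi_n(\cdot|U)$, which is the posterior for the prior $W(\cdot|U)$.

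Call a real function $\phi$ on $U$ *regular* if it is continuously differentiable and $|D\phi(f)h|\le C\|h\|_2$ throughout $U$. Then $\phi$ and $v_\phi$ are bounded Borel functions. The coordinates of $\psi$ are regular, and so is $f\mapsto P_fg$ for bounded measurable $g$.

The first proposition describes the posterior about its own mean.

**Proposition 5.1:** *Let assumptions 1 through 4 hold and let $\phi$ be regular. Almost surely on $\{f_o\in U\}$, we have $n\,\mathrm{Var}_n\phi\to v_\phi(f_o)$, and the law of $\sqrt n(\phi-E_n\phi)$ under $\Pi_n(\cdot|U)$ converges weakly to $\mathcal N(0,v_\phi(f_o))$.*

**Proof:** See appendix A.

The second shows that the mean is in the right place. This is the step which ordinarily requires smoothness.

**Proposition 5.2:** *Let assumptions 1 through 4 hold and let $\phi$ be regular. For $W$-almost every $f_o\in U$,*

$$n\,E_o\big[E_n\phi-\phi(f_o)-\mathbb P_n\tilde\phi_{f_o}\big]^2\to0 .$$

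**Proof:** See appendix B.

**Remark:** The proof never expands $\phi$ about $f_o$. For a rough prior, the second order term of such an expansion can be much larger than $n^{-1/2}$.

## 6. Proof of the Main Theorem

Since $\Theta$ is separable, countably many balls $U$ as in section 5 cover $G$. So it suffices to treat almost every $f_o$ in one of them. Put $\hat\psi_n=E_n\psi$ and $V=V(f_o)$.

By Proposition 5.2, $\sqrt n(\hat\psi_n-\psi_o)-\Delta_n\to0$ in mean square. The variables $|\Delta_n|^2$ are uniformly integrable, because they converge in law and have the same mean as their limit. Also, $n$ times the variance of a coordinate of $\psi$ is bounded on the events $\Omega_n$ of lemma C.2, by lemma C.3, and is $O(n)$ elsewhere. Therefore

$$nE_n|\psi-\psi_o|^2\ \text{ is uniformly integrable under }P_{f_o}. \tag{4}$$

We first turn weak convergence into convergence of densities. Apply Proposition 5.1 to the rational linear combinations of the coordinates of $\psi$, and note that $\Pi_n(U)\to1$ by lemma C.1. It follows that, almost surely, the posterior law of $\sqrt n(\psi-\hat\psi_n)$ converges weakly to $\mathcal N(0,V)$.

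Take $\omega$ and $q_n$ from lemma C.4, and define

$$u_n(\zeta)=n^{-d/2}\,q_n(\hat\psi_n+\zeta/\sqrt n)/\omega(f_o).$$

Since $\int|\omega-\omega(f_o)|\,d\Pi_n\to0$, the measure with density $u_n$ is within $o(1)$ of that posterior law in total variation. The $u_n$ are uniformly bounded and uniformly Lipschitz. By the Arzelà-Ascoli theorem and weak convergence,

$$u_n\to\varphi_V\quad\text{uniformly on compact sets, almost surely.} \tag{5}$$

The integrals of the $u_n$ tend to one, so Scheffé's lemma gives convergence in $L^1$. Replacing $\sqrt n(\hat\psi_n-\psi_o)$ by $\Delta_n$ proves (ii).

Next we relate $q_n$ to the ratio of mixtures. Let $\mu$ be the prior law of $\psi$, and put $e_n=E[\omega(f_o)|X^n,\psi_o]$. The measure $E[\omega(f_o);\psi_o\in dt,X^n\in dx^n]$ can be computed by conditioning on $X^n$, or on both variables. This gives

$$q_n(t)\,m_n(x^n)\,dt\,\lambda^n(dx^n)=e_n\,m_n(x^n|t)\,\mu(dt)\,\lambda^n(dx^n).$$

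Equate the densities with respect to $dt\,d\lambda^n$, and recall that $\omega>0$ on $U$. Almost surely on $\{f_o\in U\}$ we obtain

$$0<q_n(\psi_o)=e_n\,w(\psi_o)\,m_n(X^n|\psi_o)/m_n(X^n).$$

Thus $w(\psi_o)>0$, and

$$\log\frac{m_n(X^n|\psi_o)}{m_n(X^n)}=\frac d2\log n-\log w(\psi_o)+\log u_n\big(\sqrt n(\psi_o-\hat\psi_n)\big)+\log\frac{\omega(f_o)}{e_n}. \tag{6}$$

We have $c\Pr(f_o\in U|X^n,\psi_o)\le e_n\le C$. By both parts of lemma C.1 and dominated convergence, the last term of (6) tends to zero in $L^1(P_{f_o})$.

By (5), the third term differs from $\log\varphi_V(\Delta_n)$ by $o_P(1)$. By lemma C.4, it lies between $C$ and

$$-C-CnE_n|\psi-\psi_o|^2+2\log\Pi_n(U).$$

So it is uniformly integrable, by (4) and lemma C.1(ii). The same is true of $\log\varphi_V(\Delta_n)$, and (3) follows.

Finally, both Kullback-Leibler numbers in (2) are finite, since $p_{f_o}$ is bounded and each mixture density is bounded away from zero for fixed $n$. Their difference is the expectation of the left side of (3). The quadratic form in (3) has mean $d$ and converges in law to $\chi^2_d$. This proves (i). □

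## Appendix A

The negative Hessian of the log posterior density, in directions $h,h'\in\mathcal H$, is

$$H_{n,f}(h,h')=\langle h,h'\rangle_W+nI_f(h,h')-n(\mathbb P_n-P_f)A_f(h,h'), \tag{7}$$

where $A_f(h,h')(x)=h(z)^T\nabla_u^2a(f(z),x)h'(z)$. Put

$$\varepsilon_n(f)=\sup_{h\in\mathcal H}\frac{n|(\mathbb P_n-P_f)A_f(h,h)|}{\|h\|_n^2}.$$

By symmetry, the last term of (7) is at most $\varepsilon_n(f)\|h\|_n\|h'\|_n$ in absolute value. Lemma C.2 supplies events $\Omega_n$ on which $\sup_U\varepsilon_n\le c_0/2$ and $E_n\varepsilon_n\to0$. Almost surely on $\{f_o\in U\}$, they occur for all large $n$.

**Proof of Proposition 5.1:** Let $h$ be a finite rational combination of the $h_j$. The derivative of the log posterior density along $h$ is

$$S(f)=n\mathbb P_n\dot\ell_fh-\langle h,f\rangle_W,$$

and $DS(f)h'=-H_{n,f}(h,h')$.

We first show that $S/\sqrt n$ is asymptotically normal under the posterior. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one at $f_o$, and vanishing outside a closed ball contained in $U$. Put $F=\exp(i\tau S/\sqrt n)$ and $\Psi_n(\tau)=E_n[\chi F]$. Integration by parts along $h$ involves finitely many coordinates, and gives

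$$E_n[\chi FS]=\frac{i\tau}{\sqrt n}E_n[\chi F\,H_{n,f}(h,h)]+O(1).$$

By (7) and lemmata C.1 and C.2, $E_n|H_{n,f}(h,h)/n-I_{f_o}(h,h)|\to0$. Hence, uniformly for bounded $\tau$,

$$\Psi_n'(\tau)=-\tau I_{f_o}(h,h)\Psi_n(\tau)+o(1).$$

Also $\Psi_n(0)=E_n\chi\to1$. Solving this equation shows that the law of $S/\sqrt n$ converges to $\mathcal N(0,I_{f_o}(h,h))$.

By (14), $\mathrm{Var}_nS\le E_nH_{n,f}(h,h)=O(n)$. Bounded variances and weak convergence imply convergence of the means. So $(S-E_nS)/\sqrt n$ has the same limit.

Now we compare $\phi$ with $-S/n$. Define

$$b_h(f)=P_f(\tilde\phi_f-\dot\ell_fh)^2=v_\phi(f)-2D\phi(f)h+I_f(h,h),$$

a bounded Borel function on $U$. By (7),

$$D(\phi+S/n)h'=P_f[(\tilde\phi_f-\dot\ell_fh)\,\dot\ell_fh']-\frac1n\langle h,h'\rangle_W+(\mathbb P_n-P_f)A_f(h,h').$$

In absolute value this is at most

$$n^{-1/2}\|h'\|_n\big[C\,b_h(f)^{1/2}+C_h(n^{-1/2}+\varepsilon_n(f))\big],$$

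where $C$ does not depend on $h$. So (15) and lemma C.1(i) give

$$\limsup_{n\to\infty} n\,\mathrm{Var}_n(\phi+S/n)\le C\,b_h(f_o).$$

Almost surely, all of this holds for every rational $h$ at once. We may choose $h$ to make $b_h(f_o)$ arbitrarily small, and then $I_{f_o}(h,h)$ is close to $v_\phi(f_o)$. This proves the weak convergence, and with it $\liminf n\,\mathrm{Var}_n\phi\ge v_\phi(f_o)$. The reverse inequality for the upper limit follows from (16), since $E_nv_\phi\to v_\phi(f_o)$. □

## Appendix B

In this appendix $\Pr$ and $E$ are conditional on $f_o\in U$. Thus the conditional law of $f_o$ given $X^n$ is $\Pi_n(\cdot|U)$.

**Proof of Proposition 5.2:** Write $\hat\phi_n=E_n\phi$, $\sigma_n^2=\mathrm{Var}_n\phi$ and $\hat p_n=E_np_f$. On $U$ the ratio $p_f/\hat p_n$ is bounded above and away from zero. Define

$$g_n(x)=(n+1)\frac{\mathrm{Cov}_n(\phi,p_f(x))}{\hat p_n(x)},\qquad r_n=\phi(f_o)-\hat\phi_n-P_{f_o}g_n .$$

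Then $\hat P_ng_n=0$, and both $|g_n|$ and $|r_n|$ are at most $C(n+1)$.

Bayes' rule gives $\hat\phi_{n+1}-\hat\phi_n=g_n(X_{n+1})/(n+1)$. Consequently

$$(n+1)(\hat\phi_{n+1}-\phi(f_o))-n(\hat\phi_n-\phi(f_o))=g_n(X_{n+1})-P_{f_o}g_n-r_n .$$

Summing, we have the exact decomposition

$$n(\hat\phi_n-\phi(f_o))=\sum_{i=0}^{n-1}\big[g_i(X_{i+1})-P_{f_o}g_i\big]-\sum_{i=0}^{n-1}r_i. \tag{8}$$

For each fixed $f_o$, the first sum is a martingale. We will show that the $r_i$ are square summable and that $g_i$ converges to $\tilde\phi_{f_o}$.

Fubini's theorem and the law of total variance give, for bounded $g$,

$$\hat P_n(g_ng)=(n+1)\mathrm{Cov}_n(\phi,P_fg),\qquad \hat P_ng_n^2=(n+1)^2\big(\sigma_n^2-E[\sigma_{n+1}^2|X^n]\big). \tag{9}$$

The information bound for $f\mapsto P_fg$ is at most $\mathrm{Var}_{P_f}g\le C\hat P_ng^2$. Also,

$$E_n\mathrm{Var}_{P_f}g+\mathrm{Var}_n(P_fg)\le\hat P_ng^2 .$$

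So (16) shows that, on $\Omega_n$, simultaneously for all bounded $g$,

$$(n+1)\mathrm{Var}_n(P_fg)\le(1+C\delta_n)\hat P_ng^2, \tag{10}$$

where $\delta_n$ is the negative power of $n$ defined in lemma C.2. It is essential that the leading constant in (10) is one.

Take $g=g_n$ in (9), and use the Cauchy-Schwarz inequality, (10) and (16). On $\Omega_n$ this gives

$$\hat P_ng_n^2\le(1+C\delta_n)(n+1)\sigma_n^2\le C. \tag{11}$$

By (9), (10) and (11), on $\Omega_n$,

$$
\begin{aligned}
E[r_n^2|X^n]&=\sigma_n^2-\frac{2\hat P_ng_n^2}{n+1}+\mathrm{Var}_n(P_fg_n)\\
&\le\sigma_n^2-\frac{\hat P_ng_n^2}{n+1}+\frac{C\delta_n}n\\
&=(n+1)E[\sigma_{n+1}^2|X^n]-n\sigma_n^2+\frac{C\delta_n}n .
\end{aligned}
$$

Off $\Omega_n$, every term is $O(n^2)$. Taking expectations,

$$Er_n^2\le(n+1)E\sigma_{n+1}^2-nE\sigma_n^2+C\delta_n/n+Cn^2\Pr(\Omega_n^c).$$

The first two terms telescope, and $nE\sigma_n^2$ is bounded, by (16) and lemma C.2. The other two terms are summable. Thus $\sum Er_n^2<\infty$, and so $\sum E_or_n^2<\infty$ for almost every $f_o$.

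For any fixed $N$ we have $(\sum_{N\le i<n}r_i)^2\le n\sum_{i\ge N}r_i^2$. Letting $n$ and then $N$ tend to infinity gives

$$E_o\Big(\sum_{i<n}r_i\Big)^2=o(n). \tag{12}$$

It remains to identify the limit of $g_n$. Almost surely, $\hat p_n/p_{f_o}\to1$ uniformly, by assumption 1 and lemma C.1(i). So (11) and Proposition 5.1 give $\limsup P_{f_o}g_n^2\le P_{f_o}\tilde\phi_{f_o}^2$.

Let $g$ range over a countable set of bounded functions dense in $L^2(\lambda)$. The efficient influence function of $P_fg$ is the projection of $g$ on the closed span of the scores. Proposition 5.1, applied to $\phi+P_fg$ and $\phi-P_fg$, therefore gives

$$n\,\mathrm{Cov}_n(\phi,P_fg)\to P_{f_o}(\tilde\phi_{f_o}g).$$

By (9), $g_n$ converges weakly to $\tilde\phi_{f_o}$ in $L^2(P_{f_o})$. In view of the bound on the norms, it converges strongly, almost surely.

The squared norms are bounded on $\Omega_n$ and are $O(n^2)$ elsewhere. Hence, for almost every $f_o$,

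$$E_o\,P_{f_o}(g_n-\tilde\phi_{f_o})^2\to0. \tag{13}$$

Subtract $n\mathbb P_n\tilde\phi_{f_o}$ from both sides of (8). The martingale which remains has second moment $o(n)$, by (13). Together with (12), this proves the proposition. □

## Appendix C

The first lemma collects two standard facts. Part (i) is the argument of Doob [15], and part (ii) is that of Chung [11].

**Lemma C.1:** *Let $\mathcal G_n$ be generated either by $X^n$, or by $X^n$ and $\psi_o$.*

*(i) For bounded Borel $F$, $E[F(f_o)|\mathcal G_n]\to F(f_o)$ almost surely. In particular, $\Pi_n$ converges weakly to the point mass at $f_o$, and $E_nF\to F(f_o)$ on $\{f_o\in U\}$.*

*(ii) For almost every $f_o\in U$, we have $E_o\sup_n\Pr(f_o\in U|\mathcal G_n)^{-1/2}<\infty$.*

**Proof:** Take a countable algebra generating the measurable sets of the sample space. The map from $f$ to the $P_f$-probabilities of its members is continuous and one to one on the Polish space $\Theta$. So it has a Borel inverse. By the strong law, $f_o$ is almost surely a measurable function of the infinite sample. Martingale convergence gives (i).

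Stopping at the first passage below $\epsilon$ shows that

$$\Pr\big(f_o\in U,\ \inf_n\Pr(f_o\in U|\mathcal G_n)<\epsilon\big)\le\epsilon .$$

So the supremum in (ii) is integrable on $\{f_o\in U\}$, and Fubini's theorem applies. □

The next lemma says that the random part of the Hessian is small, however rough the prior may be. Put $\kappa=2\gamma/(2\gamma+k)$.

**Lemma C.2:** *Let $\delta_n=n^{-\kappa/4}$, and let $\Omega_n$ be the event that $\sup_U\varepsilon_n\le c_0/2$ and $E_n\varepsilon_n\le2\delta_n$. If $U$ is small enough, then $\Pr(\Omega_n^c|f_o\in U)=O(n^{-j})$ for every $j$. Consequently, $P_{f_o}(\Omega_n^c)=O(n^{-j})$ for every $j$, for almost every $f_o\in U$.*

**Proof:** For $h\in\mathcal H$ we have $h(z)=\int f(z)\langle h,f\rangle_WW(df)$. So assumption 2 gives

$$|h(z)-h(z')|^2\le C|z-z'|^{2\gamma}\langle h,h\rangle_W .$$

Averaging over the points $z'\in Z$ within distance $r\le1$ of $z$ yields

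$$|h(z)|^2\le Cr^{-k}\|h\|_2^2+Cr^{2\gamma}\langle h,h\rangle_W .$$

The choice $r=n^{-1/(2\gamma+k)}$ gives $\|h\|^2\le Cn^{-\kappa}\|h\|_n^2$.

We use the following form of Bernstein's inequality, see Tropp [23], chapter 7. Let $Y_i$ be independent, centered, symmetric random matrices with $\|Y_i\|\le L$ and $\sum EY_i^2\preceq\Sigma$. Then, for $t\ge\|\Sigma\|^{1/2}+L/3$,

$$P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le8\,\frac{\mathrm{tr}\,\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+Lt/3}\Big).$$

Work on the span of $h_1,\ldots,h_N$ with the norm $\|\cdot\|_n$. Evaluation at $z$ is a linear map $K_z$ into $R^\nu$, with $\|K_z\|^2\le Cn^{-\kappa}$. The operator $T=n\int K_z^*K_z\,d\lambda$ represents the form $n\|h\|_2^2$. It satisfies $\mathrm{tr}\,T\le Cn$ and $c\le\|T\|\le1$, where the lower bound comes from $h=h_1$.

The form $A_f(\cdot,\cdot)(x)$ is represented by $K_z^*(\nabla_u^2a)K_z$. This operator has norm at most $Cn^{-\kappa}$, and its square is at most $Cn^{-\kappa}K_z^*K_z$. So we may take $L=Cn^{-\kappa}$ and $\Sigma=Cn^{-\kappa}T$. The constants do not depend on $N$. Letting $N$ increase, we find that, for large $n$ and uniformly for $\|f-f_c\|\le1$,

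$$P_f(\varepsilon_n(f)>\delta_n)\le Cn\exp(-cn^{\kappa/2}).$$

The same argument, with the identity in place of $\nabla^2_ua$, shows that $n\mathbb P_n|h|^2\le C\|h\|_n^2$ for all $h\in\mathcal H$, except on an event satisfying the same bound.

Outside these two exceptional events, the bound on third derivatives gives

$$\varepsilon_n(f')\le\delta_n+C\|f'-f\|\qquad\text{for all }f'\in U,$$

with $C$ independent of the radius of $U$, provided that radius is at most one. If $f\in U$ and the radius is small enough, the right side is at most $c_0/2$ for large $n$.

Given $f_o\in U$, the mean of $\Pi_n(\varepsilon_n>\delta_n|U)$ is the probability that $\varepsilon_n(f_o)>\delta_n$. By Markov's inequality, this posterior probability exceeds $\delta_n$ only with probability $O(n^{-j})$, for every $j$. When it does not, and $\sup_U\varepsilon_n\le c_0/2$, we have $E_n\varepsilon_n\le2\delta_n$.

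The last assertion follows because $\sum_nn^jP_{f_o}(\Omega_n^c)$ is integrable over $U$. □

**Lemma C.3:** *On $\Omega_n$, every bounded, continuously differentiable $\phi$ on $U$ satisfies*

$$\mathrm{Var}_n\phi\le E_n\sup_{h\in\mathcal H}\frac{(D\phi(f)h)^2}{H_{n,f}(h,h)}, \tag{14}$$

$$\mathrm{Var}_n\phi\le\frac2{c_0}E_n\sup_{h\in\mathcal H}\frac{(D\phi(f)h)^2}{\|h\|_n^2}, \tag{15}$$

$$n\,\mathrm{Var}_n\phi\le E_nv_\phi+\frac{4\delta_n}{c_0}\sup_Uv_\phi. \tag{16}$$

*If $a$ is linear in $u$, then $n\,\mathrm{Var}_{\Pi_n}\phi\le\int v_\phi\,d\Pi_n$ for every sample and every bounded, continuously differentiable $\phi$ on $\Theta$.*

**Proof:** Since $\langle h,h\rangle_W+nI_f(h,h)\ge c_0\|h\|_n^2$ on $U$, equation (7) gives

$$H_{n,f}(h,h)\ge(1-\varepsilon_n(f)/c_0)\big[\langle h,h\rangle_W+nI_f(h,h)\big].$$

On $\Omega_n$ the first factor is at least $1/2$, and its reciprocal is at most $1+2\varepsilon_n(f)/c_0$. So (15) and (16) follow from (14).

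The Brascamp-Lieb inequality concerns a probability density $e^{-\Phi}$ on an open convex subset of $R^N$, where $\Phi$ is of class $C^2$ with positive definite Hessian. It states that the variance of a bounded $C^1$ function $\phi$ is at most the mean of $\nabla\phi^T(\nabla^2\Phi)^{-1}\nabla\phi$. See [8], and Bobkov and Ledoux [6] for convex domains.

Let $\mathcal T_N$ be generated by the $\xi_j$ with $j>N$. Given $\mathcal T_N$, the law of $(\xi_1,\ldots,\xi_N)$ under $\Pi_n(\cdot|U)$ has such a density, with Hessian $H_{n,f}$. Therefore $E_n\mathrm{Var}_n(\phi|\mathcal T_N)$ is at most the right side of (14).

The remaining part of the variance is $\mathrm{Var}_nE_n[\phi|\mathcal T_N]$. The tail field is trivial under $W$, by the zero-one law, and hence under the posterior, which is absolutely continuous with respect to $W$. So this part tends to zero, by reverse martingale convergence. This proves (14).

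If $a$ is linear, then $A_f=0$, and the same argument applies on all of $\Theta$. □

The last lemma controls the posterior density of $\psi$. A weight is introduced which both localizes the problem and cancels a Jacobian.

**Lemma C.4:** *If $U$ is small enough, there is a bounded continuous $\omega\ge0$ on $\Theta$, bounded away from zero on $U$, with the following property. Whenever $m_n(X^n)<\infty$, the image of the measure $\omega\,d\Pi_n$ under $\psi$ has a density $q_n$ such that*

*(i) $q_n\le Cn^{d/2}$, and $q_n$ is Lipschitz with constant $Cn^{(d+1)/2}$;*

*(ii) $q_n(t)\ge c\,n^{d/2}\,\Pi_n(U)^2\exp(-CnE_n|\psi-t|^2)$ for every $t\in\psi(U)$.*

**Proof:** Renumber the basis so that the matrix $B$ with columns $D\psi(f_c)h_1,\ldots,D\psi(f_c)h_d$ is invertible. Write $f=\eta+\sum_{j\le d}s_jh_j$, where $s_j=\xi_j(f)$. For fixed $\eta$ we regard functions of $f$ as functions of $s$, and write $\partial\psi$ for the derivative in $s$.

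Choose $\delta>0$ so that the ball $\|f-f_c\|<3\delta$ lies in $G$, and so that $\|B^{-1}\partial\psi-\mathrm{Id}\|\le1/2$ on it. Its section $O_\eta$ is convex. Hence

$$|B^{-1}(\psi(s)-\psi(s'))|\ge|s-s'|/2\qquad\text{for }s,s'\in O_\eta. \tag{17}$$

So $\psi$ has a Lipschitz inverse $s(t)$ on the open set $\psi(O_\eta)$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one for $\|f-f_c\|\le\delta$ and to zero for $\|f-f_c\|\ge2\delta$. Put $\omega=\chi\,|\det\partial\psi|$, extended by zero.

Suppose that $s'$ is in the section of $U$ and that $t\in\psi(U)$. If $U$ is small enough, then $\chi=1$ on the closed ball about $s'$ of radius $2|B^{-1}(t-\psi(s'))|$. The map $s\mapsto s-B^{-1}(\psi(s)-t)$ is a contraction of that ball into itself. Thus, on every section which meets $U$, the point $s(t)$ exists and $\chi(s(t))=1$.

Let $\rho=e^{-\Phi}$ be the density of $s$ given $\eta$ under $\Pi_n$. By a change of variables,

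$$q_n(t)=\int(\chi\rho)(s(t))\,\Pi_n(d\eta), \tag{18}$$

where the integrand is zero if $t\notin\psi(O_\eta)$.

By assumption 1 and the continuity of the $\xi_j$, there is $L=C_1n\ge1$ such that $|\nabla\Phi|\le L$ and $\|\nabla^2\Phi\|\le L$ within distance two of $O_\eta$, for all $\eta$ and all samples. For $s\in O_\eta$ and $|e|\le L^{-1/2}$, Taylor's theorem gives

$$\Phi\big(s-\nabla\Phi(s)/L+e\big)\le\Phi(s)-|\nabla\Phi(s)|^2/2L+1/2 .$$

Integrate $e^{-\Phi}$ over these $e$. Since $\rho$ has total mass one, there is $c_d>0$, depending only on $d$, such that $\bar\rho=c_dL^{-d/2}\rho$ satisfies

$$\bar\rho\le\exp(-|\nabla\Phi|^2/2L)\qquad\text{on }O_\eta. \tag{19}$$

It follows that $\rho\le Cn^{d/2}$ and $|\nabla\rho|\le Cn^{(d+1)/2}$ on $O_\eta$. Since $\chi$ has compact support in $O_\eta$, the integrand of (18) obeys the bounds in (i) as a function of $t\in R^d$. This proves (i).

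For $s,s'\in O_\eta$, Taylor's theorem gives

$$\Phi(s)-\Phi(s')\le|\nabla\Phi(s')|^2/2L+L|s-s'|^2 .$$

With (19), this yields

$$\bar\rho(s)\ge\bar\rho(s')^2\exp(-L|s-s'|^2). \tag{20}$$

Fix $t\in\psi(U)$. Put $K^2=1+2nE_n|\psi-t|^2$, and let $\mathcal A=\{f\in U:|\psi(f)-t|\le K/\sqrt n\}$. Markov's inequality gives $\Pi_n(\mathcal A)\ge\Pi_n(U)/2$.

By (17), each nonempty section of $\mathcal A$ lies within $CK/\sqrt n$ of $s(t)$. So (20) gives

$$\Pi_n(\mathcal A|\eta)\le CK^de^{CK^2}\,\bar\rho(s(t))^{1/2}.$$

The integrand of (18) is therefore at least $c\,n^{d/2}e^{-CK^2}\Pi_n(\mathcal A|\eta)^2$. Integrating over $\eta$ and using Jensen's inequality proves (ii). □
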